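# Non-binary Gallager codes of large connectivity with random labels: the cactus is exact on every graph of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gallager codes over $\mathbb F_q$, $q\ge3$, on an arbitrary regular Tanner graph, with only the non-zero coefficients chosen at random. The noise is additive with bounded likelihood ratios. At a given rate, the degrees are fixed and sufficiently large. We prove that, as the girth grows, the conditional entropy per symbol converges to the positive part of the Bethe entropy of the Husimi cactus. No expansion or randomness of the graph is assumed. When the Bethe entropy is positive, probability propagation computes the true posterior marginals. For symbols sent bit by bit over a binary symmetric channel, all these graphs therefore share one threshold for optimal symbol decoding, the thermodynamic transition of the cactus.

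---

Sparse parity-check codes [1] and their versions over larger fields [2] are among the best practical means of approaching Shannon's limit. Their theory mostly concerns random graphs. A code in use is instead built on one particular graph, usually designed to avoid short cycles. It is natural to ask whether this property alone determines how much noise the code can correct.

Statistical physics suggests that it does. Vicente, Saad and Kabashima [3] solved the Gallager code on a Husimi cactus and located a thermodynamic transition by comparing the free energies of two solutions. They argued that the cactus describes a long code because the Tanner graph has no short cycles. For a fixed number of iterations of probability propagation (PP), this reasoning is a proof. For the optimal decoder it is not. The cactus has both a successful and a failing solution, and the long cycles might decide between them.

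Rigorous results have relied on a random graph or on extreme noise. For random graphs, the replica symmetric entropy was shown to be a lower bound in [4]. Its exactness was studied on the erasure channel in [5], and proved for binary codes of large degrees and even check degree in [6]. An upper bound on the threshold of non-binary ensembles appears in [7]. Cluster expansions give exactness at low noise [8] and, using expansion of the graph, at high noise [9]. For arbitrary tree-like graphs, the Bethe formula is known through a phase transition for ferromagnets [10, 11]. We know of no such result for the discontinuous decoding transition on a noisy channel.

In this letter we prove one, for non-binary codes of large connectivity with random coefficients. The graph may be chosen by an adversary. It may have bottlenecks or be disconnected, so the two phases could in principle coexist on it. Most of the proof is spent excluding this.

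The model is as follows. A Tanner graph has $M$ symbols $j$ of degree $C$ and $n=MC/K$ checks $\mu$ of degree $K$. Its girth is $g$. The parity-check matrix $A$ has an independent uniform label from $\mathbb F_q\setminus\{0\}$ on each edge and zeros elsewhere. The channel draws i.i.d. laws $P_j$ on $\mathbb F_q$, known to the receiver, and adds independent noise $\zeta_j\sim P_j$ to the code word. We assume
$$P_j(x)\ge\kappa\quad\text{for all }x,\qquad \kappa K\le C<K. \tag{1}$$
This includes the $q$-ary symmetric channel. For $q=2^b$ it also includes any binary-input symmetric channel with bounded likelihood ratios, applied to the $b$ bits of each symbol.

The decoder sees the syndrome $z=A\zeta$. Probabilities $P(\cdot)$ and entropies $H(\cdot)$ are conditional on $A$ and the $P_j$, and $\mathbb E$ averages over everything. Entropies are averaged too, unless stated otherwise. Put $\sigma_j=-\ln P_j(\zeta_j)$ and $H_0=\mathbb E\sigma_j$. Let $m_j$ be the law of $\zeta_j$ given $z$. Let $m_j^{(\rho)}$ be the output of $\rho$ iterations of PP started from the priors. For large girth, this is the law of $\zeta_j$ given the first $\rho$ generations of checks around $j$.

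The cactus is the same model on the infinite $(C,K)$-regular tree. For an edge $(\mu,j)$ of that tree define
$$h=H(\zeta_j\mid z),\qquad h'=H(z_\mu-A_{\mu j}\zeta_j\mid z_{\setminus\mu}),\qquad h''=H(z_\mu\mid z_{\setminus\mu}).$$
These are limits over finite balls, so they are computed from the fixed point reached by PP. Its Bethe entropy is
$$s=h-Ch'+C(1-1/K)\,h''. \tag{2}$$

**Theorem.** *For every prime power $q\ge3$ and every $\kappa>0$ there is $K_0$ with the following property. Let $K\ge K_0$, assume (1), and take any sequence of $(C,K)$-regular Tanner graphs with $g\to\infty$.*

*(i) $H(\zeta\mid z)/M\to\max(0,s)$, both on average and in probability over the labels.*

*(ii) If $s>0$, the optimal symbol error rate stays bounded away from zero, and*
$$\lim_{\rho\to\infty}\ \limsup_{g\to\infty}\ \frac1M\sum_j\mathbb E\,\|m_j-m_j^{(\rho)}\|_2^2=0.$$

*(iii) Suppose that $s\le0$ holds after further independent noise, with some law of full support, is added to the channel. This is the case whenever $s<0$. Suppose also that with positive probability $P_j$ differs from all its non-zero translates. Then the optimal symbol error rate tends to zero.*

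The proof compares $\zeta$ with a second word $\tau$ drawn from the posterior. A *droplet* is a large connected region where the two nearly agree. We first show that droplets occupy a vanishing fraction of the graph when $s>0$. We then show that, with droplets removed, the partition function is at most its cactus value.

We begin with some conventions. Constants $c>0$ depend only on $q$ and $\kappa$, the degree $K$ is large in terms of them, and $\varepsilon=\exp(-K^{1/5})$. The symbol $o(\cdot)$ refers to $g\to\infty$ with everything else fixed. A cut-off $L\le g/2$ will be sent to infinity afterwards, and $o_L(1)$ denotes a quantity that is independent of the graph and vanishes in that limit.

Write $N(\cdot)$ for a neighbourhood in the Tanner graph. Two checks are adjacent if they share a symbol. Distances and connectedness of checks refer to this relation, so a ball of radius $\rho$ contains at most $K^{2\rho}$ checks. A set $X$ of fewer than $g/2$ checks spans a forest in the Tanner graph. Hence $|N(X)|\ge(K-1)|X|$, and at least $(K-2)|X|$ symbols have exactly one check in $X$.

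Given $\zeta$ and $\tau$, let $w_\mu$ be the number of symbols of $\mu$ where they disagree. A random row $\mu$ gives both words the same sum with probability
$$p(w_\mu),\qquad\text{where}\quad p(w)=\frac1q+\Bigl(1-\frac1q\Bigr)(1-q)^{-w}.$$
Since $q\ge3$,
$$p(1)=0,\qquad p(w)\le\tfrac12\ \ (w\ge1),\qquad |qp(w)-1|\le q\,2^{-w}. \tag{3}$$

We shall use a cluster expansion twice. Consider finitely many functions $F_i$, called terms. Each has a *support*, which is a non-empty connected set of checks, and at most three terms have the same support. Link two terms if their supports are within distance 3. Call a family $J$ of terms *linked* if it is connected by links, and let $\|J\|$ be the sum of the sizes of its supports.

At most $K^{7i}$ linked families with $\|J\|=i$ cover a given check. Indeed, such a family is specified by a rooted plane tree on $i$ nodes, a step of length at most 3 for each edge, a flag saying whether the step starts a new term, and the choice among three terms. This gives at most $(24K^6)^i$ possibilities. The same bound counts connected or linked sets of checks.

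**Lemma 1.** *Let $E$ be integration against a measure of mass one, possibly complex. Suppose that moments factorise over families with no link between them. Suppose also that $|E\prod_{i\in J}F_i|\le\eta^{\|J\|}$ for all $J$, where $\eta\le\varepsilon$. Then*
$$\ln E\prod_i(1+F_i)=\sum_{J\ \mathrm{linked}}\Phi(J),\qquad|\Phi(J)|\le\eta^{\|J\|/2},$$
*where $\Phi(J)$ is an analytic function of the moments of subfamilies of $J$.*

*Proof.* Expanding the product gives a polymer gas. Its polymers are the linked families, and their weights $W(J)$ are the moments. The Kotecký–Preiss theorem [12] applies if, for non-negative functions $a,d$ and every $J$,
$$\sum_{J'\text{ incompatible with }J}|W(J')|\,e^{a(J')+d(J')}\le a(J).$$
It writes the logarithm as a sum over clusters of polymers. It also states that the absolute values of the terms for clusters incompatible with $J$, each multiplied by $e^{\sum d}$, add up to at most $a(J)$.

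Take $a(J)=\|J\|$ and $d(J)=\frac23\|J\|\ln(1/\eta)$. The condition holds because $K^6\sum_{i\ge1}(eK^7\eta^{1/3})^i\le1$. Grouping clusters by their union $J$ gives $|\Phi(J)|\le\|J\|\eta^{2\|J\|/3}\le\eta^{\|J\|/2}$. ∎

The first use is to solve the cactus. To obtain marginals later, we tilt the prior of $\tau$ towards $\zeta$:
$$P_j^\theta(x)=P_j(x)\,e^{\theta_j\mathbf 1[x=\zeta_j]}/\nu_j(\theta_j),\qquad \nu_j(\theta)=1+(e^\theta-1)P_j(\zeta_j).$$
Let $E^\theta_\tau$ be integration against the product of these laws. For a set $B$ of checks put
$$\varphi_\mu=q\,\mathbf 1[(A\tau)_\mu=z_\mu]-1,\qquad Z_B(\theta)=E_\tau^\theta\prod_{\mu\in B}(1+\varphi_\mu).$$
Then $Z_B(0)=q^{|B|}P(z_B)$. Writing $Z=q^nP(z)$, we have
$$H(\zeta\mid z)=MH_0-n\ln q+\mathbb E\ln Z. \tag{4}$$

For complex $|\theta_j|\le\kappa/4$, the non-trivial Fourier coefficients of $P_j^\theta$ have modulus at most $1-\kappa$. Expand each $\varphi_\mu$ in the $q-1$ non-trivial additive characters. For a forest $X$, the symbols with exactly one check in $X$ give
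$$\Bigl|E^\theta_\tau\prod_{\mu\in X}\varphi_\mu\Bigr|\le\bigl(q(1-\kappa)^{K-2}\bigr)^{|X|}.$$
Lemma 1 then shows that, for every forest $B$,
$$\ln Z_B(\theta)=\sum_{X\subseteq B}\psi_\theta(X),\qquad|\psi_\theta(X)|\le e^{-cK|X|}. \tag{5}$$
The term $\psi_\theta(X)$ is analytic in $\theta$ and depends only on the data on $X$ and $N(X)$. It vanishes unless $X$ is connected, because $Z_B$ factorises over components. In particular $\sum_{X\ni\mu}|\psi_\theta(X)|\le\varepsilon$.

On the cactus define $D=\sum_{X\ni\mu}\mathbb E\psi_0(X)/|X|$. On the finite graph define $\Psi_\theta=\sum_{|X|<L}\psi_\theta(X)$. Then
$$\mathbb E\Psi_0=n\,(D+o_L(1)),\qquad s=H_0-\frac CK(\ln q-D). \tag{6}$$
The first identity is immediate. For the second, insert $1=|N(X)|-(K-1)|X|$, valid for a tree, into $\Psi_0$. This gives
$$\frac CKD=\sum_{X:\,j\in N(X)}\mathbb E\psi_0(X)-(K-1)\frac CK\sum_{X\ni\mu}\mathbb E\psi_0(X).$$
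By (5), the last sum is $\ln q-h''$. The first sum is $C\ln q$ minus the entropy of the $C$ syndromes at $j$ given all the others. That entropy is $H_0-h+Ch'$, since the branches at $j$ are independent. Substitution gives (2).

Now order the checks at random, using i.i.d. continuous marks, and fix a radius $r$. Let $B_\mu$ consist of the checks that precede $\mu$ and lie within distance $r$ of it. Put $\ell_\mu=-\ln P(z_\mu\mid z_{B_\mu})$. A check is last in $X$ with probability $1/|X|$, so (5) gives
$$|\ell_\mu-\ln q|\le\varepsilon,\qquad \mathbb E\ell_\mu\to\ln q-D\quad(r\to\infty). \tag{7}$$
The chain rule gives $H(z)\le\sum_\mu\mathbb E\ell_\mu$. Since $r$ is arbitrary,
$$\mathbb E\ln Z\ge nD-o(M). \tag{8}$$

We turn to the opposite inequality. Until further notice assume $s>0$, and fix $r$ so large that
$$\delta=(K/C)H_0-\mathbb E\ell_\mu>0.$$
On average, the symbols then carry more surprisal than the checks can explain. The next lemma makes this true of every region at once, with a margin at its boundary. It rests on the locality of load balancing, an idea used in [13].

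**Lemma 2.** *There are constants $0<b_0<b_1$, depending only on $q$ and $\kappa$, and a random $\Delta$ with $\mathbb E\Delta=o(M)$, such that every set $U$ of checks satisfies*
$$\sum_{\mu\in U}(\ell_\mu+\delta)\le\sum_j\min\{b_1u_j,\ \sigma_j-b_0(1-u_j)\}+\Delta. \tag{9}$$
*Here $u_j$ is the fraction of the checks of $j$ that lie in $U$.*

*Proof.* Regard the $\sigma_j$ as supplies and the $\ell_\mu+\delta$ as demands. All of them lie in $[\alpha,1/\alpha]$ for some $\alpha=\alpha(q,\kappa)$. The two totals have equal means, and they differ by $O(\sqrt M)$ on average because dependence has finite range. Put
$$b_0=\kappa\alpha/2,\qquad a=2/(\kappa\alpha^2),\qquad b=2(1+a)/\alpha,\qquad b_1=b_0+b.$$
For edge variables $t_{\mu j}\in[b_0/C,\,b_1/C]$ let
$$Q(t)=\sum_j\Bigl(\sum_\mu t_{\mu j}-\sigma_j\Bigr)^2+\sum_\mu\Bigl(\sum_jt_{\mu j}-\ell_\mu-\delta\Bigr)^2.$$
It suffices to prove $\mathbb E\min Q=o(M)$. Summing a minimiser over the edges at $U$ then gives (9), with $\Delta$ the sum of the absolute values of the brackets.

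First suppose that the second singular value of the graph is at most $\lambda\sqrt{CK}$, with $\lambda\le1/(2a)$. Send $b_0/C$ along every edge. The remaining supplies $\sigma'$ and demands $\ell'$ lie in $[\alpha/2,1/\alpha]$, and each edge has remaining capacity $b/C$. A cut is given by a set $T$ of symbols and a set $\Gamma$ of checks, and has capacity
$$\sigma'(T^c)+\ell'(\Gamma^c)+(b/C)\,e(T,\Gamma),$$
where $e$ counts edges. We claim this is at least the smaller of the two totals.

The claim is clear if $\sigma'(T)\le\ell'(\Gamma^c)$ or $\ell'(\Gamma)\le\sigma'(T^c)$. Otherwise the densities $x,y$ of $T,\Gamma$ satisfy $1-y\le ax$ and $1-x\le ay$. The expander mixing lemma gives
$$e(T,\Gamma)\ge CM\Bigl(xy-\lambda\sqrt{x(1-x)y(1-y)}\Bigr)\ge\frac{CMxy}2\ge\frac{CM\min(x,y)}{2(1+a)}.$$
So $(b/C)e(T,\Gamma)\ge\min(\sigma'(T),\ell'(\Gamma))$, which proves the claim. By the max-flow min-cut theorem, $\mathbb E\min Q=O(\sqrt M)$.

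Such graphs exist with any prescribed lower bound on the girth and with $M\to\infty$. A random biregular graph has second singular value at most $\sqrt{C-1}+\sqrt{K-1}+1$ with probability tending to one [14]. It has no cycles below a fixed length with probability bounded away from zero.

Now run projected gradient descent on $Q$, on any graph, from a constant vector and with step $1/(4K)$. The function $Q$ is convex and its gradient is $4K$-Lipschitz. After $i$ steps it exceeds its minimum by at most $2K/i$ times the squared diameter of the box [15], which is $O(M/i)$. Each step is local. Hence the mean of $Q/M$ after $i$ steps is the same on all graphs of sufficiently large girth. On the expanders this mean is $O(1/i)$, so it is $O(1/i)$ on our graphs too. Let $i\to\infty$. ∎

Let $\tau$ now be drawn from the posterior, independently of $\zeta$ given $z$. The next lemma limits how much surprisal a set can carry if the difference of the two words on it is cheap to describe.

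**Lemma 3.** *Let $\omega$ be a random description that determines a set $T$ of symbols and the restriction $(\tau-\zeta)_T$. Suppose the possible descriptions have lengths $\Lambda(\omega)$ with $\sum_\omega e^{-\Lambda(\omega)}\le1$. The coding scheme may depend on auxiliary randomness independent of the model. Then*
$$\mathbb E\sum_{j\in T}\sigma_j\le2\,\mathbb E\Lambda+\mathbb E\sum_{\mu\in N(T)}\bigl(\ell_\mu+\ln p(w_\mu)\bigr). \tag{10}$$

*Proof.* Fix a description, giving a set $T$ and a vector $y$. Put $B=N(T)$ and
$$X_1=\frac{\prod_{\mu\in B}e^{-\ell_\mu}}{P(z_B\mid z_{B^c})},\qquad X_2=\frac{\mathbf 1[(\tau-\zeta)_T=y]\;P(z_B\mid z_{B^c})}{\prod_{j\in T}P_j(\zeta_j)\prod_{\mu\in B}p(w_\mu)}.$$
The numerator of $X_1$ sums to one over $z_B$, as one sees by summing from the last check to the first. Thus $\mathbb EX_1\le1$.

The pair $(\zeta,\tau)$ has law $P(\zeta)P(\tau)\mathbf 1[A\zeta=A\tau]/P(z)$. Multiply this by $X_2$. The rows in $B$ then appear only in the factors $\mathbf 1[(A\zeta)_\mu=(A\tau)_\mu]/p(w_\mu)$, which average to one. Pairs with some $p(w_\mu)=0$ do not occur. For fixed $\tau$, the vector $y$ determines $\zeta_T$. The rows outside $B$ do not involve $T$, so the sum over $\zeta_{T^c}$ cancels the remaining denominator $P(z_{B^c})$. Thus $\mathbb EX_2\le1$.

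It follows that $\sum_\omega e^{-\Lambda(\omega)}X_i(\omega)$ has mean at most one for $i=1,2$. By Jensen's inequality, $\mathbb E\ln X_i\le\mathbb E\Lambda$ at the random description. Add the two inequalities. ∎

We can now define droplets precisely. Call a check *tight* if $w_\mu\le K^{1/4}$. Let $U$ be the union of those components of the set of tight checks that have at least $L$ members, and let $U_+=\{\mu\in U:w_\mu>0\}$. Let $d_j=Cu_j$ be the number of checks of $j$ in $U$. With $k=\sqrt K$, define the energy
$$\mathcal E=|U_+|+\sum_j\min(d_j/k,1)\,(1-u_j).$$
Call a symbol *mixed* if $0<d_j<C$. A mixed symbol contributes at least $1/C$ to $\mathcal E$. Hence at most $K^2\mathcal E$ checks contain a mixed symbol.

Describing $U$ itself would be too expensive. As in the contour approximations of Sapozhenko and of Galvin and Kahn [16], we describe a sparse sample of it. Keep each check independently with probability $1/k$. Then add all the checks of every symbol that has fewer than two kept checks. Call the result $S$. Every symbol has at least two checks in $S$, and each check is in $S$ with probability at most $2/k$. Put
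$$T=N(U\cap S).$$
The cost of describing $T$ must contain no fixed multiple of the volume of $U$, since $\delta$ may be arbitrarily small.

**Lemma 4.** *Given $S$, the pair $(T,(\tau-\zeta)_T)$ has a description as in Lemma 3 with*
$$\mathbb E\Lambda\le K^{-1/5}\,\mathbb E\mathcal E+n\,(2/g+2^{-L/K^2}).$$

*Proof.* The description consists of a smoothed colouring of $S$ and a list of corrections.

Let $a_j\ge2$ be the number of checks of $j$ in $S$. Join any two of them by an edge of weight $1/(a_j-1)$. Every member of $S$ then has total weight $K$. For a colouring $\chi:S\to\{0,1\}$, let $\mathrm{cut}(\chi)$ be the total weight between the two colours.

Take $\chi=\mathbf 1_U$. A symbol contributes to the cut at most the smaller of its two colour counts in $S$. Also $\min(d_j,C-d_j)\le2C\min(d_j/k,1)(1-u_j)$. Therefore $\mathbb E\,\mathrm{cut}(\chi)/K\le4\,\mathbb E\mathcal E/k$. Let $\chi^*$ minimise $\mathrm{cut}(\chi^*)+(K/3)|\{\chi^*\ne\chi\}|$. Then
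$$\mathbb E\,\mathrm{cut}(\chi^*)/K\le4\,\mathbb E\mathcal E/k,\qquad\mathbb E|\{\chi^*\ne\chi\}|\le12\,\mathbb E\mathcal E/k. \tag{11}$$
No single flip improves $\chi^*$. So it is *stable*: at each $\mu$, the fraction $x_\mu$ of weight going to the other colour is at most $2/3$.

We count stable colourings by a random-cluster argument, in the spirit of the Fortuin–Kasteleyn representation. Let each $\mu\in S$ independently pick two distinct symbols of its own. Through each of them, join $\mu$ to a uniformly chosen other check of $S$. Each component of the resulting graph on $S$ traces a subgraph of the Tanner graph with minimum degree at least two. It therefore contains at least $g/2$ checks. Hence at most $2^{2n/g}$ colourings are constant on all components.

For a given stable colouring, both choices of $\mu$ have the colour of $\mu$ with probability at least
$$\max\Bigl\{1-2x_\mu,\ (1-x_\mu)\frac{K(1-x_\mu)-1}{K-1}\Bigr\}\ge\max\{1-2x_\mu,\tfrac1{10}\}\ge e^{-10x_\mu}.$$
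Since $\sum_\mu x_\mu=2\,\mathrm{cut}/K$, summing over colourings gives
$$\sum_{\chi^*\text{ stable}}e^{-20\,\mathrm{cut}(\chi^*)/K}\le2^{2n/g}. \tag{12}$$

Call a check *quiet* if it is in $U$ and has $w_\mu=0$. The list of corrections $Y$ is the union of three sets:

- $Y_0$, the non-quiet checks of $S$ with $\chi^*=1$;
- $Y_1$, the checks of $U\cap S$ with $\chi^*=0$;
- $Y_2$, the checks of $U$ with no member of $U\cap S$ within distance 1.

Tag each member of $Y$ by saying whether it is in $U$ and, if so, giving $\tau-\zeta$ on its symbols. There are at most $\beta=2(qK)^{K^{1/4}}$ tags. A check of $S\setminus Y$ is quiet if $\chi^*=1$, and is outside $U$ if $\chi^*=0$. Thus $\chi^*$ and the tagged list determine $T$ and $(\tau-\zeta)_T$.

We next bound the size of $Y$. Clearly $|Y_0\cup Y_1|\le|\{\chi^*\ne\chi\}|+|U_+\cap S|$. A check of $U$ with at most $K/2$ neighbours in $U$ has at least $K/2$ symbols with $d_j=1$. There are at most $4\mathcal E/k$ such checks. Any other check of $U$ lies in $Y_2$ with probability at most $e^{-k/2}$, and only if it contains a mixed symbol. Altogether,
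$$\mathbb E|Y|\le20\,\mathbb E\mathcal E/k. \tag{13}$$

It remains to locate $Y$ cheaply. Call a check an *anchor* if both colours of $\chi^*$ occur within distance 4 of it. An anchor is within distance 4 of a check where $\chi^*\ne\chi$, or of a check with a mixed symbol. So the number of anchors satisfies
$$N_a\le K^8\bigl(|\{\chi^*\ne\chi\}|+K^2\mathcal E\bigr). \tag{14}$$
Split $Y$ into classes by linking members within distance 3. We claim that a class $V$ with no anchor has at least $L/K^2$ members. Every check is within distance 1 of $S$. Hence $\chi^*$ takes a single value on all checks of $S$ within distance 4 of $V$.

Suppose this value is 0. Then $V\subseteq U$. Every check of $U$ is within distance 1 of a member of $(U\cap S)\cup Y_2$. If the check is within distance 2 of $V$, that member is within distance 3 of $V$. It then lies in $Y_1\cup Y_2$, and hence in $V$. By induction, a whole component of $U$ lies within distance 1 of $V$, which proves the claim in this case.

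Suppose the value is 1. We need two facts about non-quiet checks.

1. Each is within distance 1 of a non-quiet member of $S$. Indeed, it has a symbol all of whose checks are non-quiet. If $w_\mu>0$, take a disagreeing symbol. If $w_\mu=0$, then $\mu$ is tight and outside $U$, so it has no neighbour in $U$ and any symbol will do.

2. Every component of the set of non-quiet checks has at least $g/2$ members. Since $w_\mu\ne1$ always, the disagreeing symbols and their checks form a subgraph of minimum degree at least two. So a component with some $w_\mu>0$ contains a cycle. A component with all $w_\mu=0$ has no neighbour in $U$, so it is a whole component of the Tanner graph.

Now $V\subseteq Y_0\cup Y_2$, so some non-quiet check is within distance 1 of $V$. By the first fact and the same induction, its whole component is within distance 1 of $V$. The second fact completes the proof of the claim.

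Given $\chi^*$, sum $K^{-30|Y|}$ over the sets $Y$ in which every class contains an anchor or has at least $L/K^2$ members. By the count of linked sets, this sum is at most $\exp(K^{-22}N_a+n2^{-L/K^2})$. Together with (12), this shows that
$$\Lambda=\frac{20\,\mathrm{cut}(\chi^*)}K+\frac{2n}g+|Y|\ln(\beta K^{30})+K^{-22}N_a+n2^{-L/K^2}$$
satisfies $\sum e^{-\Lambda}\le1$. By (11), (13) and (14), its three random terms have mean $O(K^{-1/4}\ln K)\,\mathbb E\mathcal E$. ∎

We now combine Lemmas 2, 3 and 4. Let $\pi_j$ be the probability over $S$ that $j\in T$. Then $\pi_j\ge1-e^{-d_j/k}$, and $\pi_j=1$ if $u_j=1$. We claim that
$$\sigma_j\pi_j\ge\min\{b_1u_j,\ \sigma_j-b_0(1-u_j)\}+c\,\min(d_j/k,1)(1-u_j). \tag{15}$$
This is clear for $u_j\in\{0,1\}$. For $0<u_j\le\alpha/(4b_1)$, the left side is at least $(\alpha/2)\min(d_j/k,1)$, and $b_1u_j$ is at most half of that. For $\alpha/(4b_1)<u_j<1$, we have $\sigma_j(1-\pi_j)\le e^{-c\sqrt K}\le b_0(1-u_j)/2$.

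By (9) and (15), the left side of (10) is at least
$$\mathbb E\sum_{\mu\in U}(\ell_\mu+\delta)+c\,\mathbb E(\mathcal E-|U_+|)-o(M).$$
On the right side of (10), a check of $N(T)\setminus U$ is not tight and contains a mixed symbol. By (3) and (7) it contributes at most $2\varepsilon$. A check of $U$ contributes at most $\ell_\mu-\mathbf 1[\mu\in U_+]\ln2$. This is positive, so we may sum it over all of $U$. The sums of $\ell_\mu$ cancel, and we obtain
$$\delta\,\mathbb E|U|+c\,\mathbb E\mathcal E\le2\,\mathbb E\Lambda+2\varepsilon K^2\,\mathbb E\mathcal E+o(M).$$
The constant $c$ does not depend on $\delta$ or $r$. By Lemma 4, the energy on the left absorbs the energy terms on the right once $K\ge K_0(q,\kappa)$. Hence
$$\mathbb E|U|\le\frac{2n}\delta\,2^{-L/K^2}+o(M). \tag{16}$$
Droplets are thus negligible for every $s>0$, however small.

The remaining step is to evaluate the partition function without them. Take all $\theta_j$ equal to a real $\theta\in[0,\kappa/4]$ and put
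$$\tilde Z_\theta=E^\theta_\tau\prod_{\mu\notin U}(1+\varphi_\mu),$$
where $U$ depends on $\tau$ as above.

**Lemma 5.** $\ \mathbb E\ln\tilde Z_\theta\le\mathbb E\Psi_\theta+n\,o_L(1)$.

*Proof.* Fix $\zeta$ and the $P_j$. For a set $B$ of checks, define $\tilde Z_B$ and $\Psi_B$ in the same way, using only the checks of $B$. In particular, components of tight checks are taken within $B$. Put $\Xi_B=E_A[\tilde Z_Be^{-\Psi_B}]$, where $E_A$ averages over the labels and $z=A\zeta$. By (5),
$$\Xi_B=1\quad\text{whenever }|B|<L. \tag{17}$$

We have $\Xi_B=E_AE^\theta_\tau\prod_i(1+F_i)$ with three kinds of terms. Below, $\mu$ ranges over $B$, and $X$ over the connected subsets of $B$ with $|X|<L$.

- (a) $\varphi_\mu\mathbf 1[\mu\text{ is not tight}]$, with support $\{\mu\}$.
- (b) $\mathbf 1[X\text{ is a component of the tight checks of }B]\,\bigl(\prod_{\mu\in X}(1+\varphi_\mu)-1\bigr)$, with support $X$.
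- (c) $e^{-\psi_\theta(X)}-1$, with support $X$.

A term depends on the rows in its support, and on $\tau$ at the symbols of checks within distance 1 of its support. Families with no link between them are therefore independent.

To bound a moment, first fix $\tau$. If the product is non-zero, the supports of its (a) and (b) terms are disjoint. Average over the rows of those (a) terms that lie in no (c) support. By (3), each gives a factor of modulus at most $q2^{-K^{1/4}}\le\varepsilon$.

Bound the other (a) terms by $q=\varepsilon\cdot(q/\varepsilon)$, and charge each factor $q/\varepsilon$ to a (c) term covering it. By (5), a (c) term with its charges is still at most $\varepsilon^{|X|}$.

A (b) term is at most $q^{|X|}$ times the indicator that all of $X$ is tight. This event allows at most $K^{1/4}|X|$ disagreements among at least $(K-1)|X|$ symbols. Each symbol disagrees independently with probability at least $\kappa$, so the event has probability at most $e^{-cK|X|}$. Distinct components have no symbols in common, so these probabilities multiply. Thus Lemma 1 applies with $\eta=\varepsilon$.

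Take $\mu\in B$ and the largest $\rho$ with $K^{2\rho}<L$. Let $B'$ be the part of $B$ within distance $\rho$ of $\mu$. In the expansion of $\ln\Xi_B-\ln\Xi_{B\setminus\mu}$, only families that come within distance 1 of $\mu$ survive. Those with $\|J\|\le\rho/3$ contribute the same for $B'$ as for $B$. For $B'$ the whole difference is zero, by (17). Hence
$$|\ln\Xi_B-\ln\Xi_{B\setminus\mu}|\le4K^2\sum_{i>\rho/3}(K^7\varepsilon^{1/2})^i=o_L(1).$$
Removing the checks one at a time gives $E_A[\tilde Z_\theta e^{-\Psi_\theta}]\le e^{n\,o_L(1)}$. Jensen's inequality finishes the proof. ∎

*Proof of the Theorem.* Suppose first that $s>0$. Let $I$ be the number of symbols with $\tau_j=\zeta_j$, and let $\langle\cdot\rangle$ be the posterior mean over $\tau$. Since $0\le1+\varphi_\mu\le q$,
$$\tilde Z_\theta\prod_j\nu_j(\theta)\ge Z\,\langle q^{-|U|}e^{\theta I}\rangle.$$
Jensen's inequality, (16) and Lemma 5 give
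$$\mathbb E\ln Z+\theta\,\mathbb EI\le\mathbb E\Psi_\theta+\sum_j\mathbb E\ln\nu_j(\theta)+M\,o_L(1)+o(M). \tag{18}$$
Put $\theta=0$ and let $L\to\infty$. With (4), (6) and (8), this gives $H(\zeta\mid z)/M\to s$. Fano's inequality then keeps the symbol error rate away from zero.

For the marginals, subtract (8) from (18) and expand in $\theta$. By (5) and Cauchy's estimates, uniformly in $L$,
$$\Psi_\theta-\Psi_0+\sum_j\ln\nu_j(\theta)=\theta\sum_j\Bigl[P_j(\zeta_j)+\sum_{\substack{|X|<L\\ j\in N(X)}}\partial_{\theta_j}\psi_\theta(X)\big|_{\theta=0}\Bigr]+O(\theta^2M).$$
Let $B$ be the first $\rho$ generations of checks around $j$, with $\rho$ maximal subject to $|B|<L$. The derivative of $\ln(\nu_jZ_B)$ in $\theta_j$ at zero is $m_j^{(\rho)}(\zeta_j)$. By (5), it differs from the bracket by $o_L(1)$.

Now $\mathbb EI=\sum_j\mathbb E\|m_j\|_2^2$ and $\mathbb E\,m_j^{(\rho)}(\zeta_j)=\mathbb E\|m_j^{(\rho)}\|_2^2$. Divide by $\theta M$. Then let $g\to\infty$, $L\to\infty$ and $\theta\to0$, in that order. This gives
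$$\limsup_{g\to\infty}\frac1M\sum_j\mathbb E\|m_j\|_2^2\le\lim_{\rho\to\infty}\mathbb E\|m_j^{(\rho)}\|_2^2,$$
with the right side evaluated on the cactus. Since $m_j^{(\rho)}$ is a conditional expectation of $m_j$,
$$\mathbb E\|m_j-m_j^{(\rho)}\|_2^2=\mathbb E\|m_j\|_2^2-\mathbb E\|m_j^{(\rho)}\|_2^2.$$
This proves (ii).

Suppose next that $s\le0$. Mix each $P_j$ with the uniform law, giving the latter weight $t$. This preserves (1). The corresponding $s(t)$ is continuous, because the series for $D$ converges uniformly, and $s(1)=(1-C/K)\ln q>0$. The entropy $H(\zeta\mid z)$ equals that of a uniform code word given the channel output, so it cannot decrease when noise is added. Letting $t$ decrease to the largest zero of $s(t)$ gives $H(\zeta\mid z)=o(M)$.

This proves (i) on average. Changing one row of $A$ changes the entropy at fixed labels by at most $\ln q$. The bounded differences inequality therefore gives convergence in probability.

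For (iii), continuity of $s(t)$ shows that $s<0$ implies the first hypothesis. Let $x$ be a uniform code word and $y=x+\zeta$. A law of full support is a mixture giving some weight $t>0$ to the uniform law. The noisier channel can therefore be simulated from $y$ after a random set $\mathcal R$ of density $t$ has been erased. By (i), applied to that channel,
$$o(M)=H(x\mid y_{\mathcal R^c})\ge H(y_{\mathcal R}\mid y_{\mathcal R^c})-tMH_0\ge t\sum_j\bigl(H(y_j\mid y_{\setminus j})-H_0\bigr).$$
The $j$-th summand is the mean of $G(\xi_j)$, where $\xi_j$ is the law of $x_j$ given $y_{\setminus j}$ and
$$G(\xi)=\mathbb E\,[H(\xi*P_j)-H(P_j)].$$
The function $G$ is continuous and non-negative. By strict concavity of entropy and the assumption on translates, it vanishes only at point masses. So $\xi_j$ is close to a point mass with high probability for all but $o(M)$ symbols. This proves (iii). ∎

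As an example, fix the design rate $1-C/K$, take $q=4$, and send the two bits of each symbol through a binary symmetric channel with flip probability $f$. Choose $f_0>0$ below Shannon's limit and $\kappa\le\min(f_0^2,C/K)$. For large $K$, equation (6) shows that $s$ has a largest zero $f_c$ in $(f_0,1/2)$. On every sequence of graphs with growing girth, the optimal symbol error vanishes for $f<f_c$. For $f>f_c$ it stays positive, and PP attains it as the number of iterations grows.

Equation (6) also explains, for the codes treated here, the numerical agreement reported in [3] between the transition and the information-theoretic bound $H_0\le(C/K)H(z_\mu)$. The single-check term of $D$ is $\mathbb E\psi_0(\{\mu\})=\ln q-H(z_\mu)$, and keeping only this term gives exactly that bound. By (5), the remaining terms are exponentially small in $K$.

In conclusion, large girth alone fixes the conditional entropy of a randomly labelled non-binary Gallager code of large connectivity, on both sides of the transition, for additive noise with bounded likelihood ratios. The result has definite limits. We have not estimated $K_0$, and the proof does not reach small degrees or unbounded likelihood ratios. It concerns symbol errors rather than block errors. It also does not cover the binary codes of [3], which have no labels to randomise and for which (3) fails.

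**References**

[1] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press (1963).

[2] M. C. Davey and D. J. C. MacKay, Low-density parity check codes over GF(q), *IEEE Commun. Lett.* **2** (1998) 165.

[3] R. Vicente, D. Saad and Y. Kabashima, Error-correcting code on a cactus: a solvable model, *Europhys. Lett.* **51** (2000) 698.

[4] A. Montanari, Tight bounds for LDPC and LDGM codes under MAP decoding, arXiv:cs/0407060.

[5] C. Méasson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, arXiv:cs/0506083.

[6] A. Giurgiu, N. Macris and R. Urbanke, Spatial coupling as a proof technique, arXiv:1301.5676.

[7] V. Rathi and R. Urbanke, Density evolution, thresholds and the stability condition for non-binary LDPC codes, arXiv:cs/0511100.

[8] S. Kudekar and N. Macris, Decay of correlations for sparse graph error correcting codes, arXiv:0903.1842.

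[9] N. Macris and M. Vuffray, The Bethe free energy allows to compute the conditional entropy of graphical code instances: a proof from the polymer expansion, *IEEE Trans. Inf. Theory* **62** (2016).

[10] A. Dembo and A. Montanari, Ising models on locally tree-like graphs, *Ann. Appl. Probab.* **20** (2010) 565.

[11] F. Bencs, M. Borbényi and P. Csikvári, Random cluster model on regular graphs, *Commun. Math. Phys.* **399** (2023).

[12] R. Kotecký and D. Preiss, Cluster expansion for abstract polymer models, *Commun. Math. Phys.* **103** (1986) 491.

[13] V. Anantharam and J. Salez, The densest subgraph problem in sparse random graphs, *Ann. Appl. Probab.* **26** (2016) 305.

[14] G. Brito, I. Dumitriu and K. D. Harris, Spectral gap in random bipartite biregular graphs and applications, *Combin. Probab. Comput.* **31** (2022) 229.

[15] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* **2** (2009) 183, Theorem 3.1.

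[16] D. Galvin and J. Kahn, On phase transition in the hard-core model on $\mathbb Z^d$, *Combin. Probab. Comput.* **13** (2004) 137, and the work of A. A. Sapozhenko cited there.
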